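# Which local additive noise models can hold together?

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure learning with weakly additive noise models uses two kinds of evidence: conditional independencies, and local additive noise models, which say that one variable is a function of some others plus independent noise. The first kind obeys many inference rules. We ask which rules the second obeys, and show that among the parent sets of a Markov equivalence class there are none. For every DAG, every assignment of "additive" or "not additive" to the nonempty parent sets in its class is produced by a faithful distribution with bounded support. For complete DAGs, we obtain a strictly positive density whenever no two prescribed models invert each other. This density and its mechanisms can be made infinitely differentiable if, in addition, no variable is given two nested sets of regressors. It follows that the correctness theorem for the kernel PC algorithm needs a further assumption.

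Beyond parent sets, a rule does exist. Suppose several variables are independent given $X$, and $X$ is additive on each one and each two of them. Then it is additive on all of them together, provided $X$ is finite-valued or count-valued, or all marginal densities are continuous and positive.

## 1 Introduction

Constraint-based structure learning relies on knowing how the results of different tests are related. For conditional independence, these relations have been studied at length. The semigraphoid axioms hold in every distribution, d-separation describes exactly what a DAG entails [5], and no finite list of rules captures every valid implication [7].

Tillman, Gretton and Spirtes [1] brought a second kind of constraint into this setting. The additive noise model of [2] is an assumption about all variables at once. Their *local* additive noise models concern one variable and one set of regressors, and their kernel PC (kPC) algorithm tests such models one at a time in submodels of a Markov equivalence class. This raises a question that does not seem to have been asked: which sets of local models can hold in a single distribution? One might hope (i) that additivity on two sets of regressors passes to their union or intersection, so that tests can be saved, or (ii) that a local model with no inverse must describe the true parents of its variable, as kPC supposes.

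In this paper, we answer the question completely for the parent sets of a Markov equivalence class: every set of local models occurs. Our first construction has bounded support, so we also ask whether zeros of the density are responsible. For complete DAGs and families with no inverse pairs they are not. The smooth version of this result requires in addition that regressor sets for the same variable are not nested. It rests on a lemma that replaces a random angle by a smooth function of several variables without changing its joint law with any proper subset of them. Finally, we prove an inference rule which shows that the restriction to parent sets cannot simply be dropped.

Section 2 fixes notation; section 3 treats Markov equivalence classes; section 4 treats positive densities and draws the consequence for kPC; section 5 proves the inference rule; section 6 compares earlier work; section 7 concludes.

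## 2 Background

Let $V$ be a finite set and let $(X_v)_{v\in V}$ be real random variables with joint law $P$. We say $P$ is *faithful* to a DAG $G$ if its conditional independencies are exactly the d-separations of $G$. For a complete DAG, this means that $P$ has no conditional independencies. Markov equivalent DAGs have the same d-separations, and in particular the same adjacencies.

A *statement* is a pair $\langle v,S\rangle$ with $\emptyset\ne S\subseteq V\setminus\{v\}$. Its *target* is $v$ and its *scope* is $S\cup\{v\}$. It *holds*, or is a local additive noise model for $P$, if
$$X_v=f(X_S)+N,\qquad N\perp X_S,$$
for some measurable *mechanism* $f$. Equivalently, almost all conditional laws of $X_v$ given $X_S$ are translates of one law. We write $\mathcal A(P)$ for the set of statements that hold.

Following [1, Definition 3.2], $\langle v,S\rangle$ and $\langle u,S'\rangle$ are *inverse* if $u\in S$ and $v\in S'$. A DAG $G$ to which $P$ is Markov gives a *weakly additive noise model* if no statement $\langle v,\mathrm{Pa}_G(v)\rangle\in\mathcal A(P)$ has an inverse in $\mathcal A(P)$.

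The kPC algorithm first finds the Markov equivalence class. It then searches for a candidate parent set $S$ such that $\langle v,S\rangle$ holds and no inverse is found. When it succeeds, it directs the edges from $S$ into $v$, directs the other edges at $v$ outwards, and applies the Meek rules [8].

We use one standard fact.

**Lemma 2.1.** *Let $\mu,\mu',\lambda$ be probability measures on $\mathbb R$, with the support of $\lambda$ bounded below. If $\mu*\lambda=\mu'*\lambda$, then $\mu=\mu'$.*

*Proof.* The characteristic function of $\lambda$ extends analytically to the upper half-plane and is continuous up to the boundary, so it vanishes on no interval. The characteristic functions of $\mu$ and $\mu'$ therefore agree on a dense set. ∎

## 3 Local models in a Markov equivalence class

**Definition 3.1.** $\mathcal F(G)$ is the set of statements $\langle v,\mathrm{Pa}_H(v)\rangle$ such that $H$ is Markov equivalent to $G$ and $\mathrm{Pa}_H(v)\neq\emptyset$.

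We first work with vectors of bits, and encode them as real numbers at the end.

**Definition 3.2.** A *system* is a family $(Y_u)_{u\in V}$ of random vectors in $\{0,1\}^d$. A statement holds in it if the conditional laws of the target are translates of one another in $\mathbb Z^d$. A *code* is a system with $d=1$ in which each $Y_u$ is a sum modulo 2, possibly empty, of members of a fixed set of independent fair bits. A *stack* of systems is formed by realizing them independently and concatenating their vectors at each node.

**Lemma 3.1.** *(i) Every statement holds in a code. (ii) A statement holds in a stack if and only if it holds in every component. The same is true of a conditional independence.*

*Proof.* (i) If the linear form $Y_v$ lies in the span of the forms $Y_S$, it is a function of them. Otherwise it is a fair bit independent of them.

(ii) Conditional laws in a stack are products of conditional laws in the components, and all combinations of conditioning values occur. Two product measures are translates exactly when their factors are. Likewise, independence holds in a product exactly when it holds in each factor. ∎

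The next lemma is essentially due to Geiger and Pearl [5]. We include a proof because we need the witness to be a code.

**Lemma 3.2.** *If $a$ and $b$ are d-connected given $C$ in $G$, some code that is Markov to $G$ has $Y_a$ and $Y_b$ dependent given $Y_C$.*

*Proof.* Take a d-connecting path $\gamma$ with the fewest colliders. From each collider $c$, take a directed path $\delta_c$ ending at its first vertex in $C$.

Suppose $\delta_c$ returns to $\gamma$, first at $w$. Following $\delta_c$ between $c$ and $w$ gives a d-connecting path on which $c$ is not a collider. If $w$ becomes a new collider, acyclicity shows that the discarded segment contained another collider. Either way the number of colliders falls, which is impossible. Similarly, if $\delta_c$ and $\delta_{c'}$ met, we could replace two colliders by one. So the paths $\delta_c$ are disjoint and meet $\gamma$ only where they start.

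In the subgraph formed by $\gamma$ and the $\delta_c$, give each source a fresh fair bit and each other vertex the sum of its parents. Give all remaining vertices the value 0. Then $Y_C$ reveals exactly the collider bits, whose sum is $Y_a\oplus Y_b$. Flipping all source bits flips $Y_a$ and preserves the collider bits. Given $Y_C$, therefore, $Y_a$ is fair and determines $Y_b$. ∎

**Lemma 3.3.** *For each $\psi\in\mathcal F(G)$ there is a system, Markov to $G$, in which $\psi$ fails and every other member of $\mathcal F(G)$ holds.*

*Proof.* Let $\psi=\langle v,S\rangle$ with $S=\mathrm{Pa}_H(v)$. Define two independent codes, equal to 0 wherever not specified.

- Each $s\in S$ has a fresh bit $B_s$, and $B_v=\bigoplus_{s\in S}B_s$.
- $C_v$ is a fresh bit, and $C_u=C_v$ for every descendant $u$ of $v$ in $H$.

Set $Y_u=(B_u,C_u)$ for $u\ne v$, and
$$Y_v=(B_v\oplus C_v,\;C_v).$$
This system is Markov to $H$, hence to $G$. Since $Y_v$ is an invertible function of $(B_v,C_v)$, Lemma 3.1 shows that every statement with target other than $v$ holds.

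Now condition on $Y_R$, where $v\notin R$. The bit $B_v$ is determined exactly when $S\subseteq R$, and $C_v$ is determined exactly when $R$ contains a descendant of $v$ in $H$. An undetermined bit is fair and independent of the other.

If $C_v$ is determined, or if neither bit is, then $\langle v,R\rangle$ holds. If only $B_v$ is determined, $Y_v$ is uniform on $\{(0,0),(1,1)\}$ or on $\{(1,0),(0,1)\}$ according to its value. These sets are not translates. Thus $\langle v,R\rangle$ fails exactly when $R$ contains $S$ and no descendant of $v$.

If $\langle v,R\rangle\in\mathcal F(G)$, every member of $R\setminus S$ is adjacent to $v$, and so is a child of $v$ in $H$. Hence $\psi$ is the only member of $\mathcal F(G)$ that fails. ∎

**Theorem 3.1.** *For every DAG $G$ and every $\Psi\subseteq\mathcal F(G)$, some distribution $P$ faithful to $G$ satisfies*
$$\mathcal A(P)\cap\mathcal F(G)=\Psi .$$
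*One may take $P$ to have finite support, or to have a compactly supported $C^\infty$ density and $C^\infty$ mechanisms.*

*Proof.* Stack one code from Lemma 3.2 for each d-connected triple and one system from Lemma 3.3 for each $\psi\in\mathcal F(G)\setminus\Psi$. By Lemma 3.1, the stack is faithful to $G$ and has the required statements.

Put $X_u=e(Y_u)$, where $e(y)=\sum_k3^ky_k$. The map $e$ is linear and is injective on $\{-1,0,1\}^d$. So $X_u$ determines $Y_u$, and two laws on $\{0,1\}^d$ are translates if and only if their images are. This gives the finitely supported version.

Next add independent variables $Z_u$, each with a $C^\infty$ density supported in $[-\frac14,\frac14]$. The sum $X_u+Z_u$ determines both terms. Conditional independencies are unchanged, and each conditional law of a target is convolved with a fixed law. By Lemma 2.1, the same statements hold. Each mechanism is constant on each of finitely many separated cubes, and so has a $C^\infty$ extension. ∎

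Thus, even when the Markov equivalence class is known, the truth of a member of $\mathcal F(G)$ is never determined by the truth values of the others. If $G$ is complete, $\mathcal F(G)$ contains every statement, so every set of statements is $\mathcal A(P)$ for some $P$.

## 4 Strictly positive densities

Positivity creates a new rule for conditional independence, the intersection axiom. We now show that it creates none among local models without inverses, in distributions faithful to a complete DAG.

**Definition 4.1.** A set $\Psi$ of statements is *noninvertible* if no two of its members are inverse. It is *non-nested* if it contains no $\langle v,S'\rangle$ and $\langle v,S\rangle$ with $S'\subsetneq S$.

Neither condition requires $\Psi$ to agree with an ordering of the variables.

**Theorem 4.1.** *For every noninvertible $\Psi$, some $P$ with a strictly positive density and no conditional independencies satisfies $\mathcal A(P)=\Psi$. The mechanisms are step functions and the noises are finite Gaussian mixtures.*

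*Proof.* Orient every pair of nodes so that $u\to v$ whenever $u\in S$ for some $\langle v,S\rangle\in\Psi$. This is possible by noninvertibility. Let $I_v=\{u:u\to v\}$.

Let the $N_u$ be independent standard Gaussians. For a large $m$, cut $[0,1)$ into $2^m$ intervals that are equally likely for the fractional part of $N_u$. This defines a 1-periodic step function $b:\mathbb R\to\{\pm1\}^m$ with $b(N_u)$ uniform. Call the entries of $b(N_u)$ the *signs of $u$*. Add an unobserved node $*$ with its own independent fair signs. Each sign is used at most once below.

For each nonempty $S\subseteq I_v$ with $\langle v,S\rangle\notin\Psi$, put $O=(I_v\setminus S)\cup\{*\}$. For each $J\subseteq O$, let $\chi_J$ be the product of one fresh sign from every member of $S\cup J$. Define
$$W_{v,S}=\sum_{\emptyset\ne J\subseteq O}\chi_J\,\mathbf 1\{\chi_\emptyset=(-1)^{|J|}\}.$$
For each $u\in I_v$, let $\sigma_{uv}$ be one more fresh sign of $u$. Finally, set
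$$W_v=\sum_SW_{v,S}+\sum_{u\in I_v}\sigma_{uv},\qquad X_v=W_v+N_v .$$

Each $W_v$ is an integer, so $b(X_v)=b(N_v)$. Given the signs outside a set $T\subseteq V$, the map $N_T\mapsto X_T$ is therefore a bijection that acts by translations on boxes. The $W_v$ use disjoint sets of signs, so averaging gives the marginal density
$$p_T(x)=\prod_{v\in T}g_v\big(x_v\mid b(x_u),\,u\in T\cap I_v\big).\tag{1}$$
Here $g_v$ is the conditional law of $W_v$ given the indicated signs, convolved with the standard Gaussian density. In particular $p_T>0$.

*Regressors $R\subseteq I_v$.* In (1) with $T=R\cup\{v\}$, the variable $x_v$ occurs only in $g_v$, which is thus its conditional density. Consider one term $W_{v,S}$. The sign $\chi_J$ is known if $S\cup J\subseteq R$, and the unknown $\chi_J$ are independent and fair. If $S\not\subseteq R$, the conditional law of the term is fixed.

If $S\subseteq R$, put $K=R\setminus S$. The term is a known number plus one fair sign for each $J\not\subseteq K$ of the parity selected by $\chi_\emptyset$. For $K\neq\emptyset$, there are $(2^{|O|}-2^{|K|})/2$ such sets of either parity. For $K=\emptyset$, the two counts differ by one.

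So the conditional laws of $W_{v,S}$ are translates unless $R=S$, in which case their variance is not constant. The terms of $W_v$ are conditionally independent. Hence $\langle v,R\rangle$ holds exactly when it belongs to $\Psi$.

*Regressors $R$ containing some $w$ with $v\to w$.* Fix the other regressors, and compare two values $y,y'$ of $x_w$ in an interval where $b$ is constant. By (1), the two conditional densities of $X_v$ have ratio proportional to
$$g_w(y\mid b(x_v),\dots)\,/\,g_w(y'\mid b(x_v),\dots),\tag{2}$$
which is bounded above and below in $x_v$. Each has logarithm $-x_v^2/2+cx_v+O(1)$ as $x_v\to\infty$. They can therefore be translates only if they are equal.

Changing $\sigma_{vw}$ alone translates $g_w$ by 2, and $g_w(y-2)/g_w(y)$ is analytic and nonconstant in $y$. So for almost every $(y,y')$, the ratio (2) is not constant in $x_v$. Thus $\langle v,R\rangle$ fails, and $X_v$ and $X_w$ are dependent given $X_{R\setminus\{w\}}$. Since every pair is oriented and $R$ is arbitrary, there are no conditional independencies. ∎

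This proof reads many independent signs from one real number, which a smooth function cannot do. The following lemma supplies a smooth substitute. Write $\mathbb T=\mathbb R/\mathbb Z$, and $x_{-j}$ for $x$ without its $j$th coordinate.

**Lemma 4.1.** *Let $(X,\Theta)$ have a strictly positive $C^\infty$ density $k$ on $\mathbb R^d\times\mathbb T$. There is a $C^\infty$ map $\vartheta:\mathbb R^d\to\mathbb T$ such that, for every $j$, the pairs $(X_{-j},\vartheta(X))$ and $(X_{-j},\Theta)$ have the same law. Along every line parallel to a coordinate axis, $\vartheta$ has positive derivative and covers $\mathbb T$.*

*Proof.* We let $\vartheta$ oscillate rapidly on each of a sequence of shells, and cancel the resulting error on a later shell.

*Moving an error outwards.* Let $p$ be the density of $X$ and $|x|$ the maximum norm. Take a smooth partition of unity $(\chi_m)_{m\ge0}$ with $\chi_m$ supported in $A_m=\{m-1\le|x|\le m+1\}$. Take smooth probability densities $\beta_m$ supported in $[m+4,m+5]$.

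For a finite signed measure $\mu$ on $\mathbb R^d\times\mathbb T$, let $M_j\mu$ be its marginal with $x_j$ integrated out. For fixed $m$, define the commuting operators $E_j\mu=M_j\mu\otimes\beta_m(x_j)\,dx_j$ and put
$$L_m=1-\prod_{j=1}^d(1-E_j).$$
Since $M_jE_j=M_j$, we have $M_jL_m=M_j$.

Suppose $\mu$ is supported over $A_m$ and every $M_j\mu$ has a smooth density bounded by $\delta$. Every term in the expansion of $L_m$ contains some $E_j$. So $L_m\mu$ has a smooth density bounded by $C_m\delta$ and supported over $\{m+4\le|x|\le m+5\}$. If the $x$-marginal of $\mu$ is zero, so is that of $L_m\mu$.

*The phase.* Let $a$ be a smooth convex function that vanishes on $(-\infty,0]$ and is positive elsewhere. With $s=\sum_ix_i$, put
$$\phi_m(x)=e^{s}\sum_ia(x_i-m+2)-e^{-s}\sum_ia(-x_i-m+2),\qquad\Phi=\sum_{m\ge0}\Lambda_m\phi_m,$$
for positive constants $\Lambda_m$ to be chosen. The function $\phi_m$ vanishes for $|x|\le m-2$, and all its first partial derivatives are positive elsewhere. The sum is locally finite. Along a line in direction $j$, differentiation gives
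$$\partial_j\Phi=B_++B_-,\tag{3}$$
where $B_+\ge0$ is nondecreasing and $B_-\ge0$ is nonincreasing.

*The recursion.* We construct smooth functions $h_m$ with $\int h_m\,d\theta=0$ and $|h_m|\le2^{-m-2}k$. They define
$$\tilde k=k+\sum_mh_m,\qquad F(x,\theta)=\frac1{p(x)}\int_0^\theta\tilde k(x,\theta')\,d\theta'\quad(\theta\in\mathbb R).$$
Let $\vartheta(x)$ be the solution of $F(x,\vartheta)=\Phi(x)$, reduced modulo 1, and let $\Gamma$ be the law of $(X,\vartheta(X))$. We require that $h_m$ be the density of $L_m\mu_m$, where
$$\mu_m=\chi_m\cdot(\tilde k\,dx\,d\theta-\Gamma).$$
The $x$-marginal of $\mu_m$ is zero.

This definition is not circular. The function $h_l$ is determined by $\tilde k$ on $A_l$ and by $\Lambda_0,\dots,\Lambda_{l+2}$. Near $A_m$, the function $\tilde k$ involves only $h_l$ with $l\le m-3$. Thus $\tilde k$ and $F$ are fixed near $A_m$ before $\Lambda_m$ is chosen. We must show that a large $\Lambda_m$ gives the bound on $h_m$, whatever later constants are chosen.

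*The estimate.* Put $\Lambda=\frac12\Lambda_m\min_{j}\min_{A_m}\partial_j\phi_m$. Take $\Lambda_m$ so large that $\Lambda\ge|\partial_jF|$ over $A_m$ for every $j$. Fix $j$, $x_{-j}$ and $\theta$, and regard
$$H=\Phi(x)-F(x,\theta),\qquad w=\chi_m(x)\tilde k(x,\theta)$$
as functions of $t=x_j$. On $A_m$ we have $\partial_j\Phi\ge2\Lambda$, so
$$H'\ge\tfrac12\partial_j\Phi\ge\max\{\Lambda,\ \tfrac14(B_\pm+2\Lambda)\}.\tag{4}$$

We have $\vartheta(x)=\theta$ exactly when $H\in\mathbb Z$, and there $\partial_j\vartheta=H'p/\tilde k>0$. By change of variables, $M_j\mu_m$ has the smooth density
$$\int w\,dt-\sum_{t:\,H(t)\in\mathbb Z}\frac{w}{H'}=-\int\{H\}\Big(\frac w{H'}\Big)'dt .$$
Here $\{H\}$ is the fractional part, and all sums and integrals are over the support of $w$. The absolute value is at most
$$\frac1\Lambda\int|w'|\,dt+\sup w\int\frac{|B_+'|+|B_-'|+|\partial_j^2F|}{H'^2}\,dt .$$
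By (3), (4) and monotonicity,
$$\int\frac{|B_\pm'|}{H'^2}\,dt\le16\int_0^\infty\frac{dB}{(B+2\Lambda)^2}=\frac8\Lambda .$$
So the density is at most $C/\Lambda$ in absolute value, where $C$ does not depend on $\Lambda_m$ or any later constant. Since $k$ is bounded below on compact sets, a large $\Lambda_m$ ensures $|h_m|\le2^{-m-2}k$.

*Summation.* Both $\sum h_m$ and $\sum\mu_m$ converge in total variation. Therefore
$$M_j\tilde k-M_jk=\sum_mM_jh_m=\sum_mM_j\mu_m=M_j\tilde k-M_j\Gamma,$$
which gives $M_j\Gamma=M_jk$. Finally, before reduction modulo 1 we have $|\vartheta-\Phi|\le1$, and $\Phi$ is unbounded on each axis-parallel line. So $\vartheta$ covers $\mathbb T$ along it. ∎

**Theorem 4.2.** *For every noninvertible, non-nested $\Psi$, some $P$ with no conditional independencies satisfies $\mathcal A(P)=\Psi$ and has a strictly positive $C^\infty$ density, as do all its marginals. Every statement in $\Psi$ holds with a bounded $C^\infty$ mechanism and standard logistic noise.*

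*Proof.* Let $q=e^\ell$ be the standard logistic density. Then $\ell'(x)=-\tanh(x/2)$, so $|\ell'|<1$, $\ell''<0$, and $1,\ell',\ell''$ are linearly independent. For a small $\varepsilon>0$, put
$$\rho(x)=\int_{\mathbb T}q(x-\varepsilon\cos2\pi\theta)\,d\theta,\qquad g(x)=\frac1{\rho(x)}\int_{\mathbb T}q(x-\varepsilon\cos2\pi\theta)\cos4\pi\theta\,d\theta .$$
We have $|g|\le1$. The moments of $g\rho$ of orders 0, 1 and 2 are $0$, $0$ and $\varepsilon^2/4$. In particular, $g$ takes both signs.

Write $\rho_T=\prod_{u\in T}\rho(x_u)$. For the sets $T$ with $|T|\ge2$, in order of increasing size, we choose bounded smooth functions $D_T(x_T)$ with $\int D_T\,\rho(x_u)\,dx_u=0$ for each $u\in T$. We put
$$p_T=\rho_T\Big(1+\sum_{T'\subseteq T,\ |T'|\ge2}D_{T'}\Big).$$
The bounds on the $|D_T|$ will sum to at most $\frac12$. Then $p_V$ is a smooth positive density with marginals $p_T$. Let $p_T^-$ denote the same expression without $D_T$. At step $T$, we settle all statements with scope $T$ and all independencies $X_a\perp X_b\mid X_{T\setminus\{a,b\}}$.

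*Case 1: $T$ is not the scope of a member of $\Psi$.* Take $D_T=\tau_T\prod_{u\in T}g(x_u)$ with $0<\tau_T<\varepsilon$. The conditional variance of any $X_u$ given $X_{T\setminus\{u\}}$ is affine in $\tau_T$, with slope
$$\frac{\varepsilon^2}4\,\frac{\rho_{T\setminus\{u\}}}{p_{T\setminus\{u\}}}\prod_{w\in T\setminus\{u\}}g(x_w).$$
This slope takes both signs, so the variance is constant for at most one $\tau_T$. Each identity $p_T\,p_{T\setminus\{a,b\}}=p_{T\setminus\{a\}}\,p_{T\setminus\{b\}}$ also holds for at most one $\tau_T$. Choose $\tau_T$ outside these finitely many values.

*Case 2: $T=S\cup\{v\}$ with $\langle v,S\rangle\in\Psi$.* By noninvertibility, no other member of $\Psi$ has scope $T$. No member has a scope $T'\subsetneq T$ containing $v$, since it would be nested in or inverse to $\langle v,S\rangle$. So all terms $D_{T'}$ of $p_T^-$ that involve $x_v$ come from Case 1. Hence
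$$p_T^-(x_T)=\int_{\mathbb T}q(x_v-\varepsilon\cos2\pi\theta)\,k(x_S,\theta)\,d\theta,$$
where
$$k=p_S+\rho_S\cos4\pi\theta\sum_{v\in T'\subsetneq T,\ |T'|\ge2}\tau_{T'}\prod_{u\in T'\setminus\{v\}}g(x_u).$$
This $k$ is a smooth positive density with marginal $p_S$. Apply Lemma 4.1 and set
$$f=\varepsilon\cos2\pi\vartheta,\qquad p_T=p_S\,q(x_v-f(x_S)),\qquad D_T=(p_T-p_T^-)/\rho_T .$$
By the lemma, $p_T$ and $p_T^-$ have the same marginal on each $T\setminus\{u\}$. So $D_T$ has the required zero integrals, and $\langle v,S\rangle$ holds.

Suppose a statement with scope $T$ and target $u\in S$ also held. Fix $x_{S\setminus\{u\}}$ and write $t=x_u$, $y=x_v$. By continuity, the conditional log density of $t$ equals $r(t-m(y))$ everywhere. Here $r$ is smooth, and $m$ is the conditional mean, which is continuously differentiable because $|q'|\le q$. Mixed derivatives give
$$\ell''(y-f(t))\,f'(t)=r''(t-m(y))\,m'(y).$$
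Since $\ell''<0$ and $f'\not\equiv0$, the derivative $m'$ never vanishes. The zero set of $f'$ is then the zero set of $r''$ shifted by $m(y)$, for every $y$. It is invariant under an interval of translations, so it is empty or all of $\mathbb R$. Both possibilities contradict the last assertion of Lemma 4.1.

There is no independence between $v$ and $u\in S$ given the rest of $T$, because $f$ depends on $x_u$. For distinct $a,b\in S$, independence given the rest would imply
$$\partial_a\partial_b\log p_S+\ell''(x_v-f)\,\partial_af\,\partial_bf-\ell'(x_v-f)\,\partial_a\partial_bf\equiv0 .$$
By linear independence, $\partial_af\,\partial_bf\equiv0$. This is false wherever $\sin2\pi\vartheta\neq0$.

*The bounds.* Let $\eta\le\frac12$ be the sum of the bounds so far. Case 1 adds at most $\varepsilon$. In Case 2, $q(x_v-f)/\rho(x_v)$ lies between $e^{-2\varepsilon}$ and $e^{2\varepsilon}$, so $|D_T|\le2\eta+5\varepsilon$ for small $\varepsilon$. There are fewer than $2^{|V|}$ steps. An $\varepsilon$ depending only on $|V|$ therefore keeps $\eta\le\frac12$ throughout. ∎

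We can now see that a local model with no inverse need not identify a parent set.

**Corollary 4.1.** *Let $n\ge3$, and let $G$ be the complete DAG ordered $1,\dots,n$. There is a strictly positive $C^\infty$ density, faithful to $G$, such that (i) $G$ gives a weakly additive noise model, (ii) in every statement that holds, all regressors precede the target, and (iii) kPC with perfect tests directs at least $\lfloor n^2/4\rfloor$ edges against $G$.*

*Proof.* Let $h=\lfloor n/2\rfloor$ and $S=\{h+1,\dots,n-1\}$. Apply Theorem 4.2 to $\Psi=\{\langle n,S\rangle\}$. Parts (i) and (ii) are immediate.

The first stage of kPC returns the complete undirected graph. Until an edge is directed, each residual test in the second stage is a test of a statement. Only $\langle n,S\rangle$ passes, and it has no inverse. So kPC directs $S\to n\to\{1,\dots,h\}$, and the Meek rules give $S\to\{1,\dots,h\}$. This reverses $h(n-h)=\lfloor n^2/4\rfloor$ edges. ∎

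This distribution can be generated along $G$ from independent noises, using conditional quantiles. It therefore meets the hypotheses of [1, Theorem 4.1], according to which every directed edge of the output belongs to $G$. The step that needs a further assumption is in the proof of [1, Lemma 4.1], where an accepted set of regressors is taken to be the parent set in the generating graph.

## 5 An inference rule

Consider a node with several children and no other edges. A regression of this node on two or more children is not in $\mathcal F(G)$, and no child is irrelevant to it. Such regressions do constrain one another.

**Theorem 5.1.** *Let $Y_1,\dots,Y_k$ be mutually independent given $X$. Assume that either*

*(a) $X$ takes finitely many values, or takes values in $\{0,1,2,\dots\}$; or*

*(b) the joint density and all its marginals are continuous and strictly positive.*

*If $\langle X,Y_I\rangle$ holds for every $I$ with $1\le|I|\le2$, then it holds for every nonempty $I$.*

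*Proof.* It suffices to treat $I=\{1,\dots,k\}$.

(a) Let $\mu$ be the mass function of $X$, and $x_0$ the least point of its support. Let $\pi_i$, $\pi_{ij}$ and $\pi$ be its conditional mass functions given $Y_i$, given $(Y_i,Y_j)$ and given all the $Y$'s. Write $X=A_i+N_i=A_{ij}+N_{ij}$ for the assumed models. Normalize their noise laws $\nu_i,\nu_{ij}$ to have least support point 0. Then $A_i\ge x_0$, with equality whenever $X=x_0$.

Put $\Delta_{ij}=A_{ij}-A_i$. Bayes' rule gives
$$\pi(x)\propto\mu(x)^{1-k}\prod_i\nu_i(x-A_i)\tag{5}$$
on the support of $\mu$. It also gives $\pi\propto\pi_i^{2-k}\prod_{j\ne i}\pi_{ij}$ on the support of $\pi_i$, that is,
$$\pi(A_i+z)\propto\nu_i(z)^{2-k}\prod_{j\ne i}\nu_{ij}(z-\Delta_{ij}).$$
So the translation class $\sigma$ of $\pi$ is a function of the discrete vector $\Delta_i=(\Delta_{ij})_{j\ne i}$. We must show that $\sigma$ is constant.

Since $N_i=\Delta_{ij}+N_{ij}$, we have $\nu_i=\mathrm{Law}(\Delta_{ij}\mid Y_i)*\nu_{ij}$. By Lemma 2.1, $\Delta_{ij}$ is independent of $Y_i$. Hence so is $(\Delta_{ij},N_{ij})$, and so is $(\Delta_{ij},N_i)$.

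Conditioning on $(N_i,Y_i)$ is the same as conditioning on $(X,Y_i)$. Under this conditioning the $\Delta_{ij}$, $j\ne i$, are independent, and we have just seen that their laws depend only on $N_i$. Thus $(N_i,\Delta_i)\perp Y_i$, and in particular
$$A_i\perp(N_i,\sigma).\tag{6}$$

Let $\sigma_0$ be a value of $\sigma$ with positive probability, and let $m$ be the least number with $P(X=m,\sigma=\sigma_0)>0$. Suppose $A_i=a>x_0$ with positive probability on this event. By (6), the event $\{A_i=x_0,\ N_i=m-a,\ \sigma=\sigma_0\}$ also has positive probability, contradicting the choice of $m$. So $A_1=\dots=A_k=x_0$ on $\{X=m,\sigma=\sigma_0\}$. By (5), this determines $\pi$, and hence $\sigma_0$. So $\sigma$ has only one value.

(b) Discard every $Y_i$ that is independent of $X$, since it does not affect any conditional law of $X$. We may assume that at least three remain. Let $\lambda_0(x)=\log p(x)$ and $\lambda_i(x,y)=\log p_i(y\mid x)$.

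Conditional densities are continuous in $L^1$ by Scheffé's lemma, so conditional medians are continuous. The statement for $\{1,2\}$ therefore gives continuous $\ell$ and $a$ such that, everywhere,
$$\ell(x-a(y_1,y_2))=\lambda_0(x)+\lambda_1(x,y_1)+\lambda_2(x,y_2)-c(y_1,y_2).\tag{7}$$
We have $a(y_1,y_2)=a(y_1',y_2)$ exactly when $\lambda_1(\cdot,y_1)-\lambda_1(\cdot,y_1')$ is constant, and likewise for the other argument. So $a$ is nonconstant in each argument when the other is fixed. We can choose $y_1$ and $y_1^{(n)}\to y_1$ such that
$$\delta_n(y_2)=a(y_1^{(n)},y_2)-a(y_1,y_2)\ne0\quad\text{for all }y_2 .$$

Let $D$ denote differentiation in $x$ in the sense of distributions, and put $R_n=D[\lambda_1(\cdot,y_1^{(n)})-\lambda_1(\cdot,y_1)]$. By (7),
$$R_n/\delta_n(y_2)\longrightarrow-(D^2\ell)(\cdot-a(y_1,y_2)).$$
These limits are nonzero because $e^\ell$ is integrable. They are proportional to one another because $R_n$ does not depend on $y_2$. So $D^2\ell$ is proportional to all its small translates. Differentiating in the shift gives $D^3\ell=\kappa D^2\ell$ for a real constant $\kappa$.

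Let $\mathcal E_\kappa$ be the kernel of $D^2(D-\kappa)$. It is spanned by $1,x,x^2$ if $\kappa=0$, and by $1,x,e^{\kappa x}$ otherwise. Let $T_0(x)=x$, and $T_\kappa(x)=e^{\kappa x}$ for $\kappa\neq0$. Differences of translates of $\ell\in\mathcal E_\kappa$ lie in $\mathrm{span}\{1,T_\kappa\}$. By (7), for $i=1,2$,
$$\lambda_i(\cdot,y)-\lambda_i(\cdot,y')\in\mathrm{span}\{1,T_\kappa\}=\ker D(D-\kappa).\tag{8}$$
Some of these differences are nonconstant, so either index determines $\kappa$. Hence the same $\kappa$ serves for all pairs.

Let $\ell_i$ be the log density of the noise in $\langle X,Y_i\rangle$. By (8), $D(D-\kappa)\ell_i$ is invariant under an interval of translations. It is therefore constant, and $\ell_i\in\mathcal E_\kappa$. Thus $\lambda_0+\lambda_i$, $\lambda_0+\lambda_j$ and $\lambda_0+\lambda_i+\lambda_j$ all lie in $\mathcal E_\kappa$ as functions of $x$. So do $\lambda_0$ and every $\lambda_i$.

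By (8), the density of $X$ given all the $Y$'s is now proportional to $\exp\{b(x)+t(y)T_\kappa(x)\}$ for one fixed $b\in\mathcal E_\kappa$. If $\kappa=0$, these densities are Gaussian with a common variance. Otherwise they are proportional to $\exp\{\alpha x-\beta(y)e^{\kappa x}\}$, with $\beta(y)>0$ by integrability. In both cases they are translates of one another. ∎

The hypotheses hold, for example, in a Gaussian one-factor model. They also hold when $X$ is uniform on $\{0,\dots,29\}$ and the $Y_i$ are its residues modulo 2, 3 and 5.

The premises about pairs cannot be omitted. Choose a cell $(i,j)$ uniformly from the board $\{0,1,2,3\}^2$ with its corners removed, and let $X=i+10j$. This board has one tiling by horizontal dominoes and one by vertical dominoes. Let $Y_1$ and $Y_2$ record which half of its domino the cell occupies in each tiling. Both single statements hold. Given $(Y_1,Y_2)$, however, two of the possible supports of $X$ are $\{1,10,22\}$ and $\{2,13,21\}$, which are not translates.

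## 6 Related research

The identifiability results in [2, 3] show that two smooth bivariate models in opposite directions coexist only in special cases, and [4] gives conditions under which a whole additive noise DAG is unique. The closest work on a single target is that of Bodik and Chavez-Demoulin [11], who give conditions under which structural restrictions identify its direct causes. Schultheiss and Bühlmann [12] study when an additive noise regression is causally well specified. These papers give conditions that exclude unwanted models. They do not describe which sets of local models are possible.

The loss of additivity under marginalization is noted in [1] and studied in [9, 10]. Faller et al. [13] construct distributions on which an algorithm returns incompatible graphs for different subsets of variables, and Jahn and Janzing [14] assess lists of bivariate causal statements by their compatibility. Theorem 3.1 goes beyond individual examples of incompatibility by realizing every pattern of local models on the parent sets of every Markov equivalence class.

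Several of our tools have earlier sources. Stacking independent counterexamples is the direct product method of Geiger and Pearl [6]. Gutmann, Kemperman, Reeds and Shepp [15] show that a function with values in $[0,1]$ can be replaced by a measurable indicator with the same marginals. Lemma 4.1 is a smooth, circle-valued counterpart, and its use of successively faster oscillations is in the spirit of Nash [16]. The mixed derivative argument in Theorem 4.2 follows [2, 3]. The Gaussian and log-gamma laws in Theorem 5.1(b) are those in Ferguson's classification of location families that are exponential families [17].

## 7 Conclusion

We showed that local additive noise models on the parent sets of a Markov equivalence class obey no inference rules, even under faithfulness. For complete DAGs, every noninvertible family occurs with a strictly positive density, and every noninvertible, non-nested family occurs with a smooth positive density and smooth mechanisms. A search that treats an accepted regression as a parent set must therefore assume more than weak additivity. Our distributions are specially constructed, so these results do not conflict with generic identifiability.

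We have not determined whether the restrictions in section 4 are necessary. Nor do we have a complete list of rules for regressions outside $\mathcal F(G)$; Theorem 5.1 shows that, under its hypotheses, such a list must go beyond adding and removing irrelevant regressors.
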